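# Sort with Care: The Generalization Cost of Mini-Batching Sorted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On Lipschitz smooth convex losses, all data-independent mini-batch schedules have the same worst-case generalization error, of order $L^2\eta T/n$. For deterministic schedules this presumes that the examples are stored in random order. We ask what happens when they are stored sorted, for instance by label, length or difficulty. For $K$ cyclic epochs with batch size $m$ and step size $\eta\le1/\beta$, we show that the worst-case error is multiplied by a factor of order
$$1+\min\Big\{\sqrt{\beta\eta\,m/K},\ \sqrt{\beta\eta\sqrt n/K},\ \beta\eta\,n/m\Big\},$$
up to an additive $\log\log K$ term in the upper bound. Sorting is therefore harmless for very small and very large batches, and costs up to $n^{1/4}$ in between. Replacing one example can change most of the batches, and on-average stability can overestimate the error by a factor $\sqrt n$. Our analysis instead averages over the positions of the batch boundaries. It also gives a bound for bucketed SGD, which visits the sorted batches at random.

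**Keywords:** Generalization Error, Sorted Data, Mini-Batch Schedules, Smooth Convex Optimization

## 1 Introduction

Nikolakakis, Karbasi and Kalogerias [1] extended the generalization bound of Hardt, Recht and Singer [2] to every data-independent batch schedule and proved a matching lower bound. In particular, a deterministic sweep through the data has the same worst-case generalization error as SGD. In their model, however, the stored sequence is i.i.d., so it is already shuffled.

Stored data are often not in random order. Data-sets are grouped by label, curricula order examples by difficulty [3], and sequences are batched by length [4]. We study the resulting question: *does mini-batch gradient descent (GD) still generalize when the i.i.d. sample is sorted before it is cut into batches?* Our contributions, summarized in Table 1, are as follows.

- We prove a dimension-free upper bound for cyclic mini-batch GD on data sorted by an arbitrary score (Theorem 5). No regularity of the loss in the score is assumed.
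- We prove a lower bound for every admissible choice of the parameters (Theorem 6). The bounds match up to constants for a bounded number of epochs, and always up to a $\log\log K$ factor. For one epoch with $\eta=1/\beta$, sorting multiplies the worst-case error by $\Theta(\min\{\sqrt m,\,n^{1/4},\,n/m\})$.
- We show that on-average stability cannot give these results, even for batch size two (Proposition 8).
- For bucketed SGD, we show that sorting adds at most $O(L^2\eta\sqrt{T/n})$ to the usual rate (Theorem 7).

| Data order and schedule | Upper bound | Lower bound |
|---|---|---|
| i.i.d. order, any data-independent schedule [1] | $1$ | $1$ |
| Sorted, cyclic | $\Gamma+\log\log(16+K_*)$ | $1+\Gamma$ |
| Sorted, bucketed | $1+\sqrt{\min\{m,n/m\}/K}$ | $1$ (sharp rate open) |

**Table 1.** Worst-case generalization error divided by $L^2\eta T/n$, up to absolute constants. The quantities $\Gamma$ and $K_*$ are defined in (1).

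### 1.1 Comparison with Prior Works

#### 1.1.1 Suboptimality of On-Average Stability

The analyses in [1, 2, 5, 6, 7] compare runs on neighboring samples, and use the fact that only batches containing the replaced example differ. After sorting, the old and new examples have different ranks. Every example between them moves by one position, which changes every batch between them. The two outputs can then be far apart even on average.

We start instead from the exact identity between the generalization error and the *signed* effect of one example [8], and exploit cancellation in that effect. The proof uses a virtual trajectory, as in perturbed iterate analysis [9], and a decomposition over scales. Dyadic decompositions also appear in the study of uniform stability [10]. Here they act on the range of the score, and the cancellation comes from counts becoming equidistributed modulo $m$.

#### 1.1.2 When Shuffling Is Needed

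The effect of data order on the *optimization* error is well studied [11, 12, 13]. Nguyen, Phan and Kalagnanam [14] bound the sensitivity of one epoch to a change of permutation, and Shumailov et al. [15] attack training by reordering the data. We are not aware of earlier upper or lower bounds on the generalization cost of sorting.

Our results separate sorted from shuffled training. For one epoch with $m=\sqrt n$ and $\eta=1/\beta$, the worst-case error is $\Theta(L^2\beta^{-1}n^{-1/4})$ on sorted data. After a single shuffle it is $\Theta(L^2\beta^{-1}n^{-1/2})$.

#### 1.1.3 Lower Generalization Error Bounds

The convex lower bound of [1] is driven by linear losses, for which the order within an epoch is irrelevant. We construct a smooth convex loss that detects where the batch boundaries fall. Two ingredients are borrowed: storing information in auxiliary coordinates of the iterate, as in [16], and the differentiation identity behind fingerprinting and score attacks [17, 18].

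### 1.2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$. Put $R(w)=\mathbb E f(w,z)$ and $R_S(w)=\frac1n\sum_i f(w,z_i)$. For an algorithm with output $W(S)$, the generalization error is
$$\epsilon_{\rm gen}=\mathbb E\,[R(W(S))-R_S(W(S))].$$

**Definition 1 (Problem Class).** The class $\mathcal C^L_\beta$ consists of the triples $(f,\mathcal D,\mathsf s)$, in any finite dimension $d$, such that every $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, $f(w,\cdot)$ is integrable, and the *score* $\mathsf s$ is a measurable real function of $z$.

We use two standard facts about a convex $\beta$-smooth function $F$ (see [2]). Its gradient is co-coercive:
$$\langle\nabla F(w)-\nabla F(v),w-v\rangle\ge\beta^{-1}\|\nabla F(w)-\nabla F(v)\|^2.$$
Consequently, $w\mapsto w-\eta\nabla F(w)$ is nonexpansive for $\eta\le 2/\beta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

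### 1.3 Gradient Descent on Sorted Data

**Definition 2 (Algorithms).** Let $m$ divide $n$, and put $N=n/m$. Sort $S$ by score, breaking ties uniformly at random, and cut it into consecutive batches $J_1,\dots,J_N$ of size $m$. From a fixed $w_1$, with $0<\eta\le1/\beta$, run
$$w_{t+1}=w_t-\frac\eta m\sum_{z\in J_{j_t}}\nabla f(w_t,z),\qquad t=1,\dots,T=KN,$$
and return $W(S)=w_{T+1}$. The *cyclic* schedule takes $j_t\equiv t\pmod N$. The *bucketed* schedule draws the $j_t$ independently and uniformly.

We write
$$q=\min\{m,\sqrt n\},\qquad \Gamma=\min\Big\{\sqrt{\frac{\beta\eta q}{K}},\ \frac{\beta\eta n}{m}\Big\},\qquad K_*=\min\Big\{K,\ \beta\eta m,\ \frac{\beta\eta n}m\Big\}.\tag{1}$$

**Normalization.** In all proofs we replace $f$ by $f(w_1+\eta Lw,z)/(\eta L^2)$, which divides $\epsilon_{\rm gen}$ by $\eta L^2$. Then $L=\eta=1$ and $w_1=0$. The smoothness constant and the baseline rate become
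$$b=\beta\eta\le1,\qquad a=T/n=K/m.$$

### 1.4 The Signed Effect of One Example

Attach to each example an independent uniform $v\in[0,1]$ and the *key*
$$u=\mathbb P(\mathsf s(Z)<\mathsf s(z))+v\,\mathbb P(\mathsf s(Z)=\mathsf s(z)),\qquad Z\sim\mathcal D.$$
The keys are i.i.d. uniform on $[0,1]$, and sorting by key implements Definition 2. We regard the key as part of the example.

Let $\Phi_z(S)=f(W(S),z)-f(0,z)$, averaged over the schedule in the bucketed case. This is a bounded symmetric function of $S$, and
$$\epsilon_{\rm gen}=\mathbb E_z\big[\,\mathbb E\,\Phi_z(S)-\mathbb E[\Phi_z(S)\mid z_1=z]\,\big].\tag{2}$$
For an interval $I\subseteq[0,1]$, let $n_I$ be the number of keys of $S$ in $I$. We call $\mathbb E n_I=n|I|$ the *size* of $I$.

## 2 Rank Shifts and Batch Boundaries

### 2.1 Growth Recursion under Rank Shifts

We first identify changes of the sample that disturb only a few batches.

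**Definition 3.** Samples $S,S'$ are *$(M,r)$-neighbors* if $S'$ arises from $S$ by replacing $r$ examples, all removed and added keys lie in a set $U$ containing at most $M$ keys of $S$, and one of the following holds:

- $U$ is an interval;
- $U$ is the union of two disjoint intervals $I,I'$, and $n_I(S)\equiv n_I(S')\pmod m$.

In the second case, the batches between the two intervals keep their contents and are only renumbered. For $A\ge0$ define
$$\omega_A(M,r)=ar+A\sqrt{M+m}\,\Big(\sqrt r+\frac r{\sqrt m}\Big).$$

**Lemma 4a (Growth Recursion).** *Let $S,S'$ be $(M,r)$-neighbors. For the cyclic schedule,*
$$\|W(S)-W(S')\|\le C\,\omega_A(M,r),\qquad A=\sqrt{bK}/m.\tag{3}$$
*If moreover $r=1$ and $U$ is an interval, then*
$$\|W(S)-W(S')\|\le Ca\,(1+bM/m).\tag{4}$$
*For the bucketed schedule and every $z$,*
$$|\Phi_z(S)-\Phi_z(S')|\le C\Big(ar+A'\sqrt{M+m}\,\frac r{\sqrt m}\Big),\qquad A'=\sqrt K/m.\tag{5}$$

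The proof is in Appendix A.

### 2.2 Averaging over the Batch Boundaries

For a symmetric function $\Phi$ and an interval $I$ of size $\ell$, put
$$\mu(I)=\mathbb E[\Phi(S)\mid u_1\in I]=\mathbb E[\Phi(S)\,n_I]/\ell .$$

**Lemma 4b (Averaging).** *Let $A\ge0$. Let $\Phi$ be bounded and symmetric, with $|\Phi(S)-\Phi(S')|\le C\omega_A(M,r)$ for all $(M,r)$-neighbors.*

1. *If $I\subseteq I^+$ have sizes $\ell\le\ell^+$ and $m\le\ell\le2m^2$, then*
$$|\mu(I)-\mu(I^+)|\le C\big(a+A\sqrt{\ell^+}\,\ell^{-1/4}\big).$$
2. *If $I$ is a dyadic interval of size $\ell\in[m^2,2m^2]$, then*
$$|\mu(I)-\mathbb E\Phi|\le C(a+A\sqrt m).$$

**Proof of Lemma 4b.** Both parts use the following coupling. Partition a set $U$ into intervals, and fix the examples outside $U$. Given the vector $V$ of counts, the examples in each part are i.i.d. from the conditional law. For two count vectors $V,V'$ with the same sum, use initial segments of common i.i.d. sequences. The resulting samples differ by $\|V-V'\|_1/2$ replacements inside $U$.

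*Part 1.* Condition on the examples outside $I^+$. This fixes $M=n_{I^+}$, and $n_I\sim\mathrm{Bin}(M,p)$ with $p=\ell/\ell^+$. Let $\Psi(k)$ be the conditional mean of $\Phi$ given also $n_I=k$. For conditionally independent $X,X'\sim\mathrm{Bin}(M,p)$,
$$\mu(I)-\mu(I^+)=\frac{\mathbb E[\Phi\,(n_I-pM)]}\ell=\frac{\mathbb E[(\Psi(X)-\Psi(X'))(X-X')]}{2\ell}.$$
By the coupling, the absolute value is at most $C\,\mathbb E[r\,\omega_A(M,r)]/\ell$, where $r=|X-X'|$. We have $\mathbb E[r^2\mid M]\le2pM$ and $\mathbb EM^2\le2(\ell^+)^2$. Jensen's inequality and Cauchy–Schwarz therefore give the bound
$$C\big(a+A\sqrt{\ell^+}(\ell^{-1/4}+m^{-1/2})\big).$$
The claim follows because $\ell\le2m^2$.

*Part 2.* We first show that for $X\sim\mathrm{Bin}(M,1/2)$,
$$\mathbb E\big(\mathbb E[2X-M\mid X\bmod m]\big)^2\le Cm^2e^{-M/m^2}.\tag{6}$$
The left side is at most $M$, so we may assume $M\ge2m^2$. For $1\le k<m$,
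$$|\mathbb Ee^{2\pi ikX/m}|=|\cos\tfrac{\pi k}m|^M,\qquad|\mathbb E(2X-M)e^{2\pi ikX/m}|=M|\sin\tfrac{\pi k}m|\,|\cos\tfrac{\pi k}m|^{M-1}.$$
Apply Fourier inversion on $\mathbb Z_m$, using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. Every residue $\rho$ satisfies
$$\mathbb P(X\equiv\rho)\ge\frac1m\Big(1-2\sum_{k\ge1}e^{-\pi^2k^2}\Big)\ge\frac1{2m},$$
$$|\mathbb E[(2X-M)\mathbf 1_{X\equiv\rho}]|\le\frac2m\sum_{k\ge1}\frac{\pi kM}me^{-2k^2M/m^2}\le Ce^{-M/m^2}.$$
Dividing proves (6).

Since $\mathbb E\Phi$ is the average of $\mu(I')$ over the dyadic intervals of size $\ell$, it suffices to bound $\mu(I)-\mu(I')$ for such an $I'\ne I$. Let $I_j,I'_j$ be their ancestors $j$ levels up, and let $J$ be the first level at which these coincide. For $0\le j\le J$ put
$$U_j=I_j\cup I_j',\qquad M_j=\#\{\text{keys in }U_j\},\qquad D_j=n_{I_j}-n_{I'_j}.$$
Let $\mathcal G_j$ be generated by the examples outside $U_j$ and by $n_{I_j}\bmod m$. These $\sigma$-fields decrease with $j$. Set $Y_{-1}=D_0$ and
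$$Y_j=\mathbb E[D_0\mid\mathcal G_j]=2^{-j}\,\mathbb E[D_j\mid\mathcal G_j].$$
Since $Y_J=0$,
$$\ell\,(\mu(I)-\mu(I'))=\mathbb E[\Phi D_0]=\sum_{j=0}^J\mathbb E[\Phi\,(Y_{j-1}-Y_j)].\tag{7}$$

We have $\|Y_{-1}\|_{L^2}\le2m$. For $0\le j<J$, the count $M_j$ is binomial with mean at least $2^{j+1}m^2$, so $\mathbb Ee^{-M_j/m^2}\le e^{-2^j}$. By (6),
$$\|Y_j\|_{L^2}\le Cm\,e^{-2^{j-1}}.\tag{8}$$

Let $V_j$ be the vector of counts in the dyadic children of $I_j$ and $I'_j$. It has at most four entries, and it determines $Y_{j-1}$. Let $\Phi_j$ be the conditional mean of $\Phi$ given $V_j$ and the examples outside $U_j$. The $j$th term of (7) equals
$$\mathbb E\big[(\Phi_j-\mathbb E[\Phi_j\mid\mathcal G_j])\,Y_{j-1}\big].$$

Draw two copies of $V_j$ independently given $\mathcal G_j$, and couple the corresponding samples. They are $(M_j,r)$-neighbors, because their counts in $I_j$ agree modulo $m$. Given only $M_j$, each copy has the same multinomial law, so $\mathbb E[r^2\mid M_j]\le CM_j$. Since $\mathbb EM_j\le2^{j+2}m^2$,
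$$\mathbb E\operatorname{Var}(\Phi_j\mid\mathcal G_j)\le C\,\mathbb E\,\omega_A(M_j,r)^2\le C4^j(a^2m^2+A^2m^3).$$
Cauchy–Schwarz and (8) now bound the absolute value of (7) by $Cm^2(a+A\sqrt m)$. Divide by $\ell\ge m^2$. $\square$

## 3 Cyclic Schedule

**Theorem 5 (Generalization Error Upper Bound—Cyclic Schedule).** *For every problem in $\mathcal C^L_\beta$, every $m\mid n$, every $K\ge1$ and every $\eta\le1/\beta$,*
$$|\epsilon_{\rm gen}|\le C\,\frac{L^2\eta T}n\,\big(\Gamma+\log\log(16+K_*)\big).$$

**Proof of Theorem 5.** Fix $z$ and put $\Phi=\Phi_z$. By (2), it suffices to bound
$$E=|\mathbb E[\Phi\mid z_1=z]-\mathbb E\Phi|.$$
Let $I$ be an interval of size $\ell$ containing the key of $z$. Resampling $z_1$ within $I$ and applying (4) gives
$$|\mathbb E[\Phi\mid z_1=z]-\mu(I)|\le Ca(1+b\ell/m).\tag{9}$$
The choice $I=[0,1]$ yields
$$E\le Ca(1+bn/m).\tag{10}$$

For the other branch of $\Gamma$, let $\ell_*$ be the dyadic size in $[q^2,2q^2)$. Let $k_0$ be the largest integer $k\ge0$ with $2^{-k}\ell_*\ge m/b$, or zero if there is none. Define $k_{i+1}=\lfloor3k_i/4\rfloor$ until zero is reached. Let $I^{(i)}$ be the dyadic interval of size $2^{-k_i}\ell_*$ containing the key of $z$.

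By (9), passing from $z_1=z$ to $I^{(0)}$ costs at most $Ca$. By (3) and Lemma 4b(1), passing from $I^{(i)}$ to $I^{(i+1)}$ costs at most
$$C\big(a+A\ell_*^{1/4}2^{k_i/4-k_{i+1}/2}\big)\le C\big(a+A\sqrt q\,2^{-k_i/8}\big).$$
The $k_i$ are distinct, and there are $O(\log(2+k_0))$ of them.

The last interval has size $\ell_*$. If $\ell_*=n$, its mean is $\mathbb E\Phi$. Otherwise $q=m$, and by Lemma 4b(2) passing to $\mathbb E\Phi$ costs at most $C(a+A\sqrt q)$. Put $\gamma=\sqrt{bq/K}=A\sqrt q/a$. Summing the costs gives
$$E\le Ca\big(\gamma+\log\log(16+bq^2/m)\big).\tag{11}$$

If $bq^2/m\le K$, then $bq^2/m=K_*$. Otherwise $K_*=K$ and $bq^2/m\le K\gamma^2$, so
$$\log\log(16+bq^2/m)\le\log\big(\log(16+K)+\log(1+\gamma^2)\big)\le\log\log(16+K)+\gamma.$$
Taking the smaller of (10) and (11) completes the proof. $\square$

The next result shows that every regime of $\Gamma$ occurs.

**Theorem 6 (Generalization Error Lower Bound—Cyclic Schedule).** *For all $L,\beta>0$, $m\mid n$, $K\ge1$ and $\eta\le1/\beta$,*
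$$\sup_{\mathcal C^L_\beta}|\epsilon_{\rm gen}|\ge c\,\frac{L^2\eta T}n\,(1+\Gamma).$$
*The bound is attained in dimension $O(1+n/m^2)$ by a distribution on $O(n/m)$ classes, sorted by class label.*

The proof is in Appendix B. In the construction, alternating classes move one coordinate up and down. The batches see the full amplitude of this motion only when their boundaries align with the class boundaries. A weakly coupled second coordinate records the alignment. Since the alignment depends on the class counts, the output becomes correlated with their sampling fluctuations.

## 4 Bucketed Schedule

**Theorem 7 (Generalization Error Upper Bound—Bucketed Schedule).** *For every problem in $\mathcal C^L_\beta$, every $m\mid n$ and every $\eta\le1/\beta$,*
$$|\epsilon_{\rm gen}|\le CL^2\eta\Big(\frac Tn+\frac{\sqrt T}{\max\{\sqrt n,m\}}\Big).$$

**Proof of Theorem 7.** Fix $z$, and let $I$ be the dyadic interval of size $\ell_*\in[q^2,2q^2)$ containing its key. Resampling $z_1$ within $I$ and applying (5) gives
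$$|\mathbb E[\Phi_z\mid z_1=z]-\mu(I)|\le C(a+A'q/\sqrt m).$$
If $\ell_*=n$, then $\mu(I)=\mathbb E\Phi_z$. Otherwise $q=m$, and Lemma 4b(2) bounds $|\mu(I)-\mathbb E\Phi_z|$ by the same quantity. Finally, $A'q/\sqrt m=\sqrt T/\max\{\sqrt n,m\}$, and (2) gives the result. $\square$

For the usual choice $\eta\propto1/\sqrt T$, the additional term is $O(1/\sqrt n)$ at every batch size.

## 5 Conclusion

On sorted data, the batch size affects worst-case generalization in a way that it does not on shuffled data. The cost of sorting is bounded when either $m$ or $n/m$ is bounded, reaches $n^{1/4}$ at intermediate batch sizes, and its polynomial part decreases as epochs are added.

The results concern the expected generalization gap of unprojected GD with a constant step size. We have not determined whether the $\log\log$ term in Theorem 5 is necessary, or whether Theorem 7 is sharp.

## A Proof of Lemma 4a (Growth Recursion)

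We run the algorithms on lists of $n$ losses, allowing the zero loss as an entry. Two lists are *$(M,r)$-close* if they coincide outside a window of at most $M$ consecutive positions, and become identical after at most $r$ entries of the window are deleted from each.

Call the remaining entries *matched*. A matched entry moves by at most $r$ positions, and at most $r$ matched entries cross any given batch boundary. At most $M/m+2$ batches meet the window. We first prove the bounds for close lists.

### A.1 Cyclic Schedule

Replace the unmatched entries of both lists by zero. By nonexpansiveness, each output moves by at most $Kr/m=ar$.

Fix an epoch, with iterates $w_t,w'_t$ for $1\le t\le N+1$. Let $j(z)$ and $j'(z)$ be the batches of a matched entry $z$ in the two lists. Replay the gradients of the second run in the order of the first:
$$v_t=w_1'-\frac1m\sum_{z:\,j(z)<t}\nabla f(w'_{j'(z)},z).$$
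Then $\|v_t-w_t'\|\le r/m$. Moreover, $v_t=w_t'$ unless the boundary preceding batch $t$ is interior to the window. In particular, equality holds at both ends of the epoch.

Put $e_t=w_t-v_t$. For $j(z)=t$, put
$$d_z=\nabla f(w_t,z)-\nabla f(w'_{j'(z)},z),\qquad\zeta_z=v_t-w'_{j'(z)}.$$
Then $e_{t+1}=e_t-\frac1m\sum_{j(z)=t}d_z$. Co-coercivity gives $\langle e_t+\zeta_z,d_z\rangle\ge\|d_z\|^2/b$. Since $b\le1$,
$$\begin{aligned}\|e_{t+1}\|^2&\le\|e_t\|^2+\frac1m\sum_{j(z)=t}\Big(-\frac2b\|d_z\|^2+2\|\zeta_z\|\|d_z\|+\|d_z\|^2\Big)\\&\le\|e_t\|^2+\frac bm\sum_{j(z)=t}\|\zeta_z\|^2.\end{aligned}$$

Steps have length at most one, so $\|\zeta_z\|\le r/m+|j(z)-j'(z)|$. Also $\zeta_z=0$ unless batch $t$ meets the window. If $r\le m$, at most $2r$ entries of a batch change their batch index, each by one. If $r>m$, every index changes by at most $2r/m$. In both cases,
$$\frac1m\sum_{j(z)=t}\|\zeta_z\|^2\le9\Big(\frac rm+\frac{r^2}{m^2}\Big).$$
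Summing over batches and epochs bounds the final squared distance by $9bK(M/m+2)(r/m+r^2/m^2)$. This gives (3).

Now let $r=1$, and apply the nonexpansive update of batch $t$ to $w_t$ and $v_t$. Smoothness gives
$$\|e_{t+1}\|\le\|e_t\|+\frac bm\sum_{j(z)=t}\|\zeta_z\|.$$
The increment is at most $3b/m$ for batches meeting the window, and zero otherwise. This gives (4).

### A.2 Bucketed Schedule

Let $F_j,F'_j$ be the average losses of batch $j$ in the two close lists. At every point, $\nabla F_j-\nabla F'_j$ has norm at most $4r/m$, and it vanishes unless batch $j$ meets the window. Its average over $j$ has norm at most $2r/n$.

Use the same indices $j_t$ in both runs. Put $e_t=w_t-w_t'$ and $d_t=\nabla F_{j_t}(w'_t)-\nabla F'_{j_t}(w'_t)$. Co-coercivity and $b\le1$ give
$$\|e_{t+1}\|^2\le\|e_t\|^2-2\langle e_t,d_t\rangle+2\|d_t\|^2.$$
Hence $D=\max_t(\mathbb E\|e_t\|^2)^{1/2}$ satisfies
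$$D^2\le4arD+32K(M/m+2)\,r^2/m^2.$$
This gives (5).

### A.3 From Lists to Samples

If $U$ is an interval, the sorted samples are $(M,r)$-close. Otherwise, let $I$ lie to the left of $I'$. Exchanging $S$ and $S'$ if necessary, write $n_I(S)-n_I(S')=km\ge0$.

Let $X$ be the sorted list of the examples of $S'$ inside $I$ and those of $S$ outside $I$. It has length $n-km$. Form $X_I$ by inserting $k$ batches of zeros at the last batch boundary at or before the position where $I$ begins. Define $X_{I'}$ in the same way using $I'$.

The lists $S$ and $X_I$ are $(M+m,r)$-close, and so are $X_{I'}$ and $S'$. The lists $X_I$ and $X_{I'}$ differ only in the placement of whole zero batches. They therefore give the same cyclic output and the same law of the bucketed output. The triangle inequality completes the proof. $\square$

## B Proof of Theorem 6 (Lower Bound—Cyclic Schedule)

The loss $f(w,z)=zw$, with $z$ uniform on $\{\pm1\}$, has $\epsilon_{\rm gen}=a$. We may therefore assume $\Gamma\ge\Gamma_0$, where the absolute constant $\Gamma_0$ is chosen last. In particular, $m\ge\Gamma_0^2$ and $bN\ge\Gamma_0$.

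It suffices to construct a $5$-Lipschitz loss with $|\epsilon_{\rm gen}|\ge ca\Gamma-Ca$. Indeed, replacing $f$ by $f(5w,z)/25$ makes it $1$-Lipschitz, preserves smoothness, and divides $\epsilon_{\rm gen}$ by $25$.

### B.1 The Construction

An example is a point $u\in[0,n)$, and its score is $u$. We use disjoint intervals $\mathcal I_1,\dots,\mathcal I_B\subseteq[0,2n/3)$, called *cells*. A function $g:[0,n)\to\{-1,0,1\}$ vanishes outside the cells and integrates to zero on each of them. For $0\le\theta\le\bar\theta\le1/2$, let $\mathcal D_\theta$ have density $(1+\theta g)/n$.

Each cell has its own coordinates $(x,y)$. It contains a *block* $[u_0,u_0+Hm)$, with $H$ an integer, on which $g$ is identically $0$ or identically $1$. On the block write $\rho=\theta g$ and $\nu=(u-u_0)/m$.

Put $\sigma_j=(-1)^{j+1}$. Let $\Lambda$ be the triangular wave that linearly interpolates the values $\Lambda(j-\frac12)=\sigma_j/2$. It has slopes $\pm1$ and vanishes at the integers. For $1\le j\le H$, define the *probe*
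$$Q_j=[j-\tfrac12,\ j-\tfrac12+p).$$
Let $\psi(0)=0$ and $\psi'(t)=\min\{1,bt_+/4\}$. Given parameters $\alpha\le1/4$, $p\le1/2$ and $\lambda\le1$, define on the block
$$f^0(w,u)=-\Lambda'(\nu)\,y+\sum_{j=1}^H\mathbf 1_{\nu\in Q_j}\,\psi\big(\sigma_jy-\tfrac12+\alpha-\lambda x\big).$$
Set $f^0=0$ outside the blocks. Let $X_k$ be the final $x$-coordinate of cell $k$ when the algorithm runs on $f^0$.

### B.2 From Sensitivity to Generalization Error

**Lemma B.1.** *Suppose that $bN\ge48$, $p\ge n^{-1/2}$ and $\lambda Kp\le1/24$. Then some convex, $5$-Lipschitz, $b$-smooth problem has*
$$|\epsilon_{\rm gen}|\ge\frac1{2n\bar\theta}\sum_{k=1}^B(\mathbb E_{\bar\theta}X_k-\mathbb E_0X_k)-Ca.$$

**Proof.** Put $g_\theta=g/(1+\theta g)$. Then $|g_\theta|\le2$, and $g_\theta$ has $\mathcal D_\theta$-mean zero on every cell. Add a clock coordinate $\tau$ and define
$$f^\pm(w,u)=f^0(w,u)-\tau+\sum_k\mathbf 1_{u\in\mathcal I_k}\,\psi\Big(\tau-T+\frac N6\pm\frac{g_\theta(u)x_k}2\Big).$$
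Both losses are convex and $5$-Lipschitz. For each $u$ they contain at most two nonlinear terms, each $b/2$-smooth.

Let $\mathcal E$ be the event that at most $3n/4$ examples lie in $[0,2n/3)$ and at most $2pn$ lie in probes. These counts have means $2n/3$ and at most $pn$. Hence
$$\mathbb P(\mathcal E^c)\le e^{-n/72}+e^{-pn/3}\le C/n.$$

On $\mathcal E$, the run on $f^0$ satisfies $0\le x_k\le2\lambda KpN\le N/12$ throughout. Also, examples in cells are used only while fewer than $T-N/4$ steps have been completed. By induction, the last term of $f^\pm$ has a nonpositive argument whenever its gradient is evaluated, and $\tau$ counts the completed steps. Both runs thus follow the run on $f^0$ in all coordinates other than $\tau$.

At the common output we have $\tau=T$. The arguments of the last term are then at least $N/12\ge4/b$, where $\psi$ has slope one. So $f^+-f^-=g_\theta(u)X_k$ for $u\in\mathcal I_k$, and this difference has population mean zero.

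All losses at the outputs, and all $X_k$, are $O(T)$. The event $\mathcal E^c$ therefore contributes $O(T/n)=O(a)$, and
$$\epsilon_{\rm gen}(f^-)-\epsilon_{\rm gen}(f^+)=\frac1n\sum_k\mathbb E_\theta\Big[X_k\sum_{i:\,u_i\in\mathcal I_k}g_\theta(u_i)\Big]+O(a).\tag{12}$$

Differentiating the product density gives
$$\frac d{d\theta}\mathbb E_\theta X_k=\mathbb E_\theta\Big[X_k\sum_ig_\theta(u_i)\Big].$$
The variable $X_k$ depends only on the examples in $\mathcal I_k$ and on the number of examples to its left. Given this information, the terms from the other cells have mean zero. The main term in (12) is therefore $\frac1n\frac d{d\theta}\sum_k\mathbb E_\theta X_k$. Choose $\theta$ by the mean value theorem, and then choose the sign. $\square$

### B.3 Dynamics within a Cell

Fix a cell. Let $Y_t$ be $1/m$ times the sum of $\Lambda'(\nu_i)$ over block examples in batches before $t$. Consider the *corrected run*, which subtracts $Y_{N+1}$ from $y$ after each epoch. By nonexpansiveness, its final $x$-coordinate $\bar X$ satisfies
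$$|X-\bar X|\le K|Y_{N+1}|.$$

For an example $i$ in probe $Q_j$ and batch $t$, put
$$\sigma(i)=\sigma_j,\qquad e_i=\sigma_jY_t-\tfrac12+\alpha.$$
In the variable $\xi=y-Y_t$, a step of the corrected run is
$$x\leftarrow x+\lambda\sum_i\pi_i,\qquad\xi\leftarrow\xi-\sum_i\sigma(i)\pi_i,\qquad\pi_i=\frac1m\psi'\big(e_i+\sigma(i)\xi-\lambda x\big).$$
The sums range over the probe examples in the current batch. Let $n_Q$ be the number of probe examples in the cell. Put $e^*=\max_i(e_i)_+$, with $e^*=0$ if there are none.

**Lemma B.2.** *We always have*
$$0\le\bar X\le e^*\min\{2/\lambda,\ \lambda bKn_Q/m\}.\tag{13}$$
*Suppose that $h\ge2$ consecutive probes lie in $h$ consecutive batches, one probe in each. Suppose also that each of them contains at least $pm/2$ examples, all with $e_i\ge\alpha/4$. Then, with $\chi=bKhp$,*
$$\bar X\ge\frac\alpha{192}\min\{1/\lambda,\ \lambda\chi\}.\tag{14}$$

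**Proof.** The inequalities $|\xi|\le e^*$ and $0\le\lambda x\le2e^*$ are preserved by each step. Indeed, $\xi$ decreases by at most $\frac b4(e^*+\xi)$ and increases by at most $\frac b4(e^*-\xi)$, while $\lambda x$ increases by at most $\frac b4(2e^*-\lambda x)$. These inequalities also give $\pi_i\le be^*/(2m)$, which proves (13).

For (14), we may assume $\lambda\bar X\le\alpha/16$. Since $x$ is nondecreasing, $\lambda x\le\alpha/16$ throughout. Consider two consecutive probes of the given run. They have opposite signs.

If $\sum_i\pi_i\le\alpha/16$ in the first of their two steps, then $\xi$ changes by at most $\alpha/16$ in that step. For at least one of the two probes, all arguments of $\psi'$ are then at least $\alpha/8$. In either case, the two steps together contribute at least $\alpha bp/64$ to $\sum\pi_i$. There are at least $Kh/3$ disjoint such pairs of steps, which proves (14). $\square$

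From now on we take $\lambda=\min\{1,\chi^{-1/2}\}$, so that
$$\delta:=\min\{1/\lambda,\lambda\chi\}=\min\{\chi,\sqrt\chi\}.$$

### B.4 Location of the Batch Boundaries

With sums over the block examples, define
$$F(\nu)=\frac1m\#\{i:\nu_i<\nu\},\qquad G(\nu)=\frac1m\sum_{\nu_i<\nu}\Lambda'(\nu_i),$$
$$\Delta=\sup_{0\le\nu\le H}\max\big\{|F(\nu)-(1+\rho)\nu|,\ |G(\nu)-(1+\rho)\Lambda(\nu)|\big\}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that the empirical distribution function of $M$ i.i.d. points has uniform error greater than $t$ with probability at most $2e^{-2Mt^2}$. Apply it separately to the examples with $\Lambda'=1$ and $\Lambda'=-1$, conditionally on their binomial counts. Since $Y_{N+1}=G(H)$ and $\Lambda(H)=0$, we obtain
$$\|\Delta\|_{L^4}\le C\sqrt{H/m},\qquad\mathbb E|X-\bar X|\le CK\sqrt{H/m}.\tag{15}$$

Let $n_0$ be the number of examples to the left of the block. Example $i$ has $mP_i$ predecessors, where $P_i=n_0/m+F(\nu_i)$. It lies in batch $\lfloor P_i\rfloor+1$, and the fraction of that batch preceding it is $\phi_i=P_i-\lfloor P_i\rfloor$. Put
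$$\kappa=3\Delta+2p+2\rho,\qquad o_j=\frac{n_0}m-\frac12+\rho\Big(j-\frac12\Big).$$
We claim that for $i\in Q_j$,
$$|P_i-j-o_j|\le\kappa,\qquad e_i\le(\alpha-\phi_i+\kappa)_+,\tag{16}$$
$$e_i\ge\alpha-\phi_i-\kappa\qquad\text{if }j\ge2\text{ and }\kappa\le1.\tag{17}$$

The first inequality follows from the definition of $\Delta$. For the others, suppose first that the batch of $i$ starts with a block example, at position $\nu^*$. Then $F(\nu_i)-F(\nu^*)=\phi_i$, so
$$|\nu^*-(j-\tfrac12-\phi_i)|\le2\Delta+p+\rho.$$
Moreover, $Y_t=G(\nu^*)$ and $\sigma_j\Lambda(j-\frac12-\phi_i)=\frac12-\phi_i$. Hence $|e_i-(\alpha-\phi_i)|\le\kappa$.

If instead the batch starts before the block, then $Y_t=0$ and $e_i<0$. This cannot occur when $j\ge2$ and $\kappa\le1$, since then $F(\nu_i)\ge1$. The claim follows.

Finally, by a Chernoff bound, all probes of the cell contain at least $pm/2$ examples except with probability at most $He^{-pm/8}$.

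### B.5 Large Batches

Let $R_0\ge1$ be an absolute constant, fixed below, and put $C_0=100R_0$. Suppose that $m\ge C_0\sqrt n$.

Use the single cell $[0,2n/3)$. Let $g=1$ on $[0,n/6)$, $g=-1$ on $[n/2,2n/3)$, and $g=0$ elsewhere. Take
$$\alpha=\tfrac14,\qquad p=\sqrt n/m,\qquad H=\lfloor N/4\rfloor,\qquad h=H-1,\qquad\bar\theta=12R_0/\sqrt n.$$
Choose $u_0\in[n/6,n/6+m)$ so that $k=u_0/m-\frac12+R_0p$ is an integer. The block lies where $g=0$, so $\rho=0$. Also $\mathbb E_\theta n_0=u_0+\theta n/6$.

By (15) and Markov's inequality, the event
$$\kappa+|n_0-\mathbb E_\theta n_0|/m<R_0p\tag{18}$$
has probability at least $1-C/R_0$, with $C$ independent of $R_0$. Note that $R_0p\le1/100$.

*The case $\theta=0$.* On (18), we have $P_i-j-k\in(-0.02,0)$ for all $i\in Q_j$. By (16), $e^*=0$, and so $\bar X=0$. In general, $e^*\le\alpha+\kappa$ and $\|n_Q\|_{L^4}\le CHpm$. Thus (13) and (15) give $\|\bar X\|_{L^2}\le C\delta$. By Cauchy–Schwarz,
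$$\mathbb E_0\bar X\le C\delta/\sqrt{R_0}.$$

*The case $\theta=\bar\theta$.* On (18), we have $P_i-j-k\in(0,0.02)$. The probes therefore lie in consecutive batches, and (17) gives $e_i\ge\alpha/4$ for $j\ge2$. By (14),
$$\mathbb E_{\bar\theta}\bar X\ge\frac\delta{768}\big(1-C/R_0-He^{-\sqrt n/8}\big).$$

Fix $R_0$ so that, for large $\Gamma_0$, the two expectations differ by at least $c\delta$. Here $\chi\asymp bKn^{3/2}/m^2$, and
$$\lambda Kp\le Kp/\sqrt\chi\le C\sqrt{K/(b\sqrt n)}\le C/\Gamma.$$
Lemma B.1 therefore applies. Together with (15), it gives
$$|\epsilon_{\rm gen}|\ge\frac{c\,\delta}{\sqrt n}-Ca\ge ca\min\Big\{\frac{bn}m,\sqrt{\frac{b\sqrt n}K}\Big\}-Ca\ge ca\Gamma-Ca.$$

### B.6 Small Batches

Suppose that $m<C_0\sqrt n$. The offset $n_0\bmod m$ is now unpredictable. We compare a distribution under which the alignment stays fixed along the block with one under which it sweeps through all values.

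For a small absolute constant $\alpha$, fixed below, take
$$p=\alpha^2,\qquad H=\lfloor\alpha^4m\rfloor,\qquad h=\lfloor\alpha H/8\rfloor,\qquad\bar\theta=2/H.$$
Place $B=\lfloor n/(6Hm)\rfloor$ cells of length $2Hm$ in $[n/3,2n/3)$. If $6\alpha^4C_0^2\le1$, then $B\ge n/(12Hm)$. The first half of each cell is its block and has $g=1$. The second half has $g=-1$.

For $\Gamma_0$ large in terms of $\alpha$, we have $\bar\theta\le\alpha^2$, $h\ge2$ and $\chi\ge1$. Hence $\delta=1/\lambda=\sqrt\chi$. By (15), $\mathbb E\kappa\le C\alpha^2$, with $C$ independent of $\alpha$.

*The case $\theta=0$.* All $o_j$ equal $o=n_0/m-\frac12$, and (16) gives
$$e^*\le\alpha\,\mathbf 1_{\operatorname{dist}(o,\mathbb Z)\le2\alpha}+2\kappa.$$
The count $n_0$ is binomial with success probability in $[1/3,2/3]$. Its mass function is unimodal, with maximum at most $C/\sqrt n$. Each residue modulo $m$ therefore has probability at most $1/m+C/\sqrt n\le CC_0/m$. It follows that $\mathbb Ee^*\le CC_0\alpha^2$, and (13) gives
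$$\mathbb E_0\bar X\le CC_0\alpha^2\delta.$$

*The case $\theta=\bar\theta$.* The numbers $o_2,\dots,o_H$ increase in steps of $2/H$ over a range of length at least $3/2$. For some integer $k$, at least $h$ consecutive ones lie in $k+[\alpha/4,\alpha/2]$.

If $\kappa\le\alpha/8$, then (16) and (17) show that the corresponding probes lie in consecutive batches and have all $e_i\ge\alpha/4$. So (14) holds with probability at least $1-C\alpha-He^{-\alpha^2m/8}\ge1/2$, and
$$\mathbb E_{\bar\theta}\bar X\ge\alpha\delta/384.$$

Fix $\alpha$ so small that the two expectations differ by at least $\alpha\delta/800$. Now $\chi\asymp bKm$ and $B/(n\bar\theta)\asymp1/m$. Also $\lambda Kp\le C\sqrt{K/(bm)}\le C/\Gamma$. Lemma B.1 and (15) give
$$|\epsilon_{\rm gen}|\ge\frac{c\sqrt{bKm}}m-Ca=ca\sqrt{\frac{bm}K}-Ca\ge ca\Gamma-Ca.$$

In both constructions the dimension is $2B+1=O(1+n/m^2)$. As a function of $u$, the loss is constant on each of $O(n/m)$ intervals. Treating these intervals as classes proves the last assertion of the theorem. $\square$

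## C Limitations of On-Average Stability on Sorted Data

Let $S^{(i)}$ be the sample with $z_i$ replaced by an independent copy.

**Proposition 8.** *For the cyclic schedule with $m=2$, $K=1$ and even $n\ge8$, some problem in $\mathcal C^L_\beta$ satisfies*
$$\frac Ln\sum_{i=1}^n\mathbb E\|W(S)-W(S^{(i)})\|\ge cL^2\beta\eta^2\sqrt n.$$

The left side is the on-average stability bound on $|\epsilon_{\rm gen}|$ used in [1]. Theorem 5 gives $|\epsilon_{\rm gen}|\le CL^2\eta$, so at $\eta=1/\beta$ stability loses a factor $\sqrt n$. At $\eta=n^{-1/4}/\beta$ the stability bound does not vanish, although the generalization error does.

**Proof.** Use the normalization of Section 1.3 and the function $\psi$ of Appendix B. Let $u$ be uniform on $[0,n)$, with score $u$, and let $w\in\mathbb R^n$. The loss is $-w_j$ for $u\in[j-1,j-\frac12)$ and $\psi(w_j)$ for $u\in[j-\frac12,j)$.

Call $j$ *paired* if each of these two intervals contains exactly one example. For a paired $j$, the final value of $w_j$ is $1/2$ if the two examples share a batch, and $1/2-b/16$ otherwise.

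With probability $1/16$, the replaced example lies in the first quarter of $[0,n)$ and its replacement lies in the last quarter. Every rank in the middle half then changes by one. So $w_j$ changes by $b/16$ for each paired $j$ with $[j-1,j)$ in the middle half.

Let $P$ be the number of such indices. Conditionally on this event, $\mathbb EP\ge cn$ and $P\le n$. Therefore $\mathbb E\sqrt P\ge\mathbb EP/\sqrt n\ge c\sqrt n$, and
$$\mathbb E\|W(S)-W(S^{(i)})\|\ge cb\sqrt n.$$
Undoing the normalization completes the proof. $\square$
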